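# Solving dense polynomial systems with a symmetric solution set in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf K$ be a perfect field with enough elements, and let $f_1,\dots,f_s\in\mathbf K[x_1,\dots,x_n]$ have degree at most $d$. Suppose that their zero set $V$ over an algebraic closure is invariant under the symmetric group $\mathcal S_n$. Neither the equations nor their ideal need be invariant, and $V$ may be singular and of any dimension.

We show that the isolated points of $V$ can be computed deterministically, up to permutation, with $s\binom{n+d}{d}^{O(1)}$ operations in $\mathbf K$. This is polynomial in the dense size of the input. A Monte Carlo algorithm with the same cost finds the dimension of $V$ and a point on each irreducible component. Both results hold in every characteristic and extend to products of symmetric groups.

## 1 Introduction

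This paper is concerned with solving a system $f_1=\dots=f_s=0$ of degree at most $d$ in $n$ variables, over an algebraic closure $\overline{\mathbf K}$ of a field $\mathbf K$. In the dense encoding, such a system has $s\binom{n+d}{d}$ coefficients. The dimension and the isolated points of its zero set $V$ can be found in time polynomial in $s$ and $d^n$ [9, 15]. One does not expect a cost polynomial in the input size, since deciding whether $V$ is non-empty is NP-hard for $d=2$.

Faugère, Labahn, Safey El Din, Schost and Vu [5] do much better for one family of systems. In characteristic zero, they compute the critical points of a symmetric polynomial on the zero set of $s$ symmetric polynomials, when these points are finite in number. Their algorithm is randomized, and its cost is polynomial in $d^s$, $\binom{n+d}{d}$ and $\binom n{s+1}$. It rests on the shape of the Jacobian matrix, which divided differences turn into a matrix of invariants. The authors note that their equations are also permuted up to sign by $\mathcal S_n$, and that they make no direct use of this [5, Section 3.1].

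We ask whether the speed-up is due to symmetry alone: *can every system whose solution set is $\mathcal S_n$-invariant be solved in time polynomial in its dense size?* We show that it can.

Symmetric systems have been studied from several directions. Invariant equations can be rewritten in terms of fundamental invariants [3, 6, 21]. Systems of $n$ equations that are permuted like the variables are treated in [7], and the method of [5] is carried over to signed permutations in [20]. For real solutions, Timofte's degree principle [19] and its equivariant version [17] give polynomial time when $d$ is fixed, and [13] obtains the cost of [5] for symmetric equations under regularity assumptions.

The work closest to our setting is that of Moustrou, Riener and Verdure [16], who consider emptiness for $\mathcal S_n$-stable ideals over any field. They prove that all solutions have at most $d$ distinct coordinates, provided the ideal contains a polynomial of degree $d$ whose leading form omits at least $d$ variables. We know of no earlier bound, polynomial in the input size, for arbitrary stable ideals.

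Two obstacles stand in the way of such a bound. First, homotopy and geometric resolution methods replace an overdetermined system by a few random combinations of its equations, and this destroys the symmetry. Second, restricting to points with few distinct coordinates gains nothing when $d=n$. In that case we need a cost of $2^{O(n)}$, whereas the Bézout number is $n^n$.

As an example, take $n=3$, $d=2$ and the equations
$$(x_i-x_j)(x_i+x_j-1)=0,\qquad (x_i-x_j)(x_1+x_2+x_3-1)=0\qquad(i<j).\tag{1}$$
Here $V$ is the union of the line $x_1=x_2=x_3$ and the orbit of $(1,0,0)$. We want to find this orbit, record it as a single point, and recognize that it contains all the isolated points.

Our proof for $\mathcal S_n$ passes through products of symmetric groups, so we work with these from the start. Split the variables into blocks $\mathbf x_1,\dots,\mathbf x_r$ of sizes $n_1,\dots,n_r\ge1$. For $d\ge1$, put
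$$G=\mathcal S_{n_1}\times\dots\times\mathcal S_{n_r},\qquad B=\prod_{i=1}^r\binom{n_i+d}{d},\qquad \mathfrak b=\prod_{i=1}^r\binom{n_i+d-1}{n_i}.$$
Let $\mathbf e=(e_1,\dots,e_n)$ list the elementary symmetric polynomials of all blocks. The fibers of $\mathbf e:\overline{\mathbf K}{}^n\to\overline{\mathbf K}{}^n$ are the $G$-orbits.

A finite set $Z\subset\overline{\mathbf K}{}^m$ will be given by a *zero-dimensional parametrization*. This consists of a squarefree $q\in\mathbf K[y]$ and $v_1,\dots,v_m\in\mathbf K[y]/\langle q\rangle$ with
$$Z=\{(v_1(\tau),\dots,v_m(\tau)):q(\tau)=0\},$$
together with a linear form that sends $(v_1,\dots,v_m)$ to $y$. As in [5], a finite $G$-invariant set is given by a *symmetric representation*. It has one parametrization for each pattern of equal coordinates, and one point for each orbit (see Section 2.1).

Throughout, $\mathbf K$ is perfect. An *operation in $\mathbf K$* is an arithmetic operation, a zero test or, in characteristic $p$, a $p$-th root. We say that $\mathbf K$ has *enough elements* if we are given $B^c$ distinct elements of it, for a suitable absolute constant $c$. This is automatic in characteristic zero. A small finite field is first replaced by an extension of degree $O(\log B)$.

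**Theorem 1.1.** *Let $\mathbf K$ be a perfect field with enough elements. Let $\mathbf f=(f_1,\dots,f_s)$ be polynomials of degree at most $d$ in $\mathbf K[x_1,\dots,x_n]$ whose zero set $V\subset\overline{\mathbf K}{}^n$ is $G$-invariant.*

*(i) There is a deterministic algorithm that returns a symmetric representation of the set of isolated points of $V$. These points form at most $\mathfrak b$ orbits, and this bound is sharp.*

*(ii) There is a randomized algorithm that returns, with probability at least $3/4$, the dimension of $V$ and a zero-dimensional parametrization of a finite set $Z\subset\mathbf e(V)$ such that $\mathbf e^{-1}(Z)$ meets every irreducible component of $V$.*

*Both algorithms use $sB^{O(1)}$ operations in $\mathbf K$. For $G=\mathcal S_n$, this is $s\binom{n+d}{d}^{O(1)}$.*

Here $\dim\emptyset=-1$, and all implied constants are absolute. For the trivial group, $B=(d+1)^n$ and we recover the classical estimate.

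The rest of the paper is arranged as follows. Section 2 describes the points of $V$ with many distinct coordinates. Section 3 gives the two algorithms and proves them correct, assuming a solver for blocks of size at most $d$. Section 4 builds this solver from Macaulay matrices taken modulo permutations, and completes the proof of Theorem 1.1. Section 5 treats integer inputs and critical points, and Section 6 lists open questions. One technical proposition is proved in the appendix.

## 2 Partitions and distinct coordinates in invariant sets

Write $R=\mathbf K[x_1,\dots,x_n]$, and let $R_t$ be the space of polynomials of degree at most $t$. We will often use the inequalities
$$n+1,\ d+1\le\dim R_d\le B,\qquad \mathfrak b\le B,\qquad 2^{\sum_i\min(n_i,d)}\le B.\tag{2}$$

The map $\mathbf e$ is finite and surjective, and its fibers are orbits. Hence, for a closed invariant set $V$, the image $\mathbf e(V)$ is closed and has the same dimension as $V$. Its irreducible components are the images of those of $V$. In particular, $\xi$ is isolated in $V$ if and only if $\mathbf e(\xi)$ is isolated in $\mathbf e(V)$.

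The degree of a closed set is the sum of the degrees of its irreducible components. We use Bézout's inequality in two forms [10, 11]. First, $\deg(X\cap Y)\le\deg X\deg Y$. Second, a subset of $\overline{\mathbf K}{}^m$ defined by any number of equations of degree at most $d$ has degree at most $d^m$.

### 2.1 Types and symmetric representations

The notions in this subsection are those of [5, Section 2], applied block by block. The *type* of a point is the tuple $\lambda=(\lambda_1,\dots,\lambda_r)$, where the partition $\lambda_i$ of $n_i$ lists the multiplicities of the distinct coordinates in block $i$. We call $\lambda$ *admissible* if each $\lambda_i$ has at most $d$ parts.

Let $\ell$ be the total number of parts of $\lambda$, and take one new variable for each part. Let $\iota_\lambda:\overline{\mathbf K}{}^\ell\to\overline{\mathbf K}{}^n$ be the linear embedding that repeats each variable as many times as its part prescribes. We group the new variables into new blocks: two of them share a block when they come from equal parts of the same $\lambda_i$. Denote by $\mathcal S_\lambda$, $\mathbf e_\lambda$ and $B_\lambda$ the analogues of $G$, $\mathbf e$ and $B$ for these blocks. Through $\iota_\lambda$, every element of $\mathcal S_\lambda$ is induced by an element of $G$.

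There is a polynomial map $\psi_\lambda$ such that
$$\mathbf e\circ\iota_\lambda=\psi_\lambda\circ\mathbf e_\lambda .$$
It is finite, because $\mathbf e\circ\iota_\lambda$ is. To evaluate it at $\varepsilon=\mathbf e_\lambda(\zeta)$, read off from $\varepsilon$, for each new block, the monic polynomial whose roots are the coordinates of $\zeta$ in that block. Raise each polynomial to the power given by its part, and multiply those that come from the same old block. The point $\iota_\lambda(\zeta)$ has type $\lambda$ exactly when the same products, taken without the powers, are squarefree.

For a finite invariant set $W$ defined over $\mathbf K$, let
$$W'_\lambda=\{\mathbf e_\lambda(\zeta):\ \iota_\lambda(\zeta)\text{ lies in }W\text{ and has type }\lambda\}.$$
This set is in bijection with the orbits of type $\lambda$ in $W$. A *symmetric representation* of $W$ lists the types $\lambda$ with $W'_\lambda\ne\emptyset$, each with a zero-dimensional parametrization of $W'_\lambda$.

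**Lemma 2.1.** *There are at most $B$ admissible types. For each of them, the new blocks have size at most $d$, and $B_\lambda\le B^4$.*

*Proof.* Let $k_i\le d$ be the number of parts of $\lambda_i$. Let $\ell_1,\ell_2,\dots$ be the sizes of the new blocks; each is at most some $k_i$. The number of $G$-orbits of type $\lambda$ in $\{1,\dots,d\}^n$ is
$$b_\lambda=\frac{\prod_i d(d-1)\cdots(d-k_i+1)}{\prod_j\ell_j!}\ge1 .$$
These numbers sum to $\mathfrak b\le B$, which bounds the number of admissible types. Next,
$$\binom{\ell_j+d}{d}\le\frac{(2d)^{\ell_j}}{\ell_j!},\qquad k!\binom dk\ge\Big(\frac k3\Big)^k\Big(\frac dk\Big)^k=\Big(\frac d3\Big)^k\quad(1\le k\le d).$$
Thus $B_\lambda\le6^\ell b_\lambda$. By (2) we have $2^\ell\le B$, so $B_\lambda\le B^4$. ∎

**Lemma 2.2.** *The isolated points of a $G$-invariant set $V$ defined in degree at most $d$ form at most $\mathfrak b$ orbits. This bound is attained.*

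*Proof.* Let $\sigma\in G$ have $c(\sigma)$ cycles, so that its fixed space has dimension $c(\sigma)$. An isolated point fixed by $\sigma$ is isolated in the intersection of $V$ with that space. By Bézout's inequality there are at most $d^{c(\sigma)}$ such points. This is also the number of points of $\{1,\dots,d\}^n$ fixed by $\sigma$, so Burnside's lemma gives the bound. Equality holds for $P(x_1)=\dots=P(x_n)=0$, where $P$ has degree $d$ and distinct roots. ∎

### 2.2 Stable systems: the $\mathsf{Stabilize}$ algorithm

A *stable system* is a $G$-stable subspace $U\subset R_d$, given by a basis.

**Lemma 2.3.** *There exists an algorithm $\mathsf{Stabilize}(\mathbf f)$ which returns the smallest stable system $U$ containing $\mathbf f$, using $sB^{O(1)}$ operations in $\mathbf K$. If $V(\mathbf f)$ is invariant, then $V(U)=V(\mathbf f)$.*

*Proof.* Start with a basis of the span of $\mathbf f$. Add its images under the adjacent transpositions of each block, extract a basis, and repeat until the dimension stops growing. There are at most $\dim R_d\le B$ rounds. Finally, $V(U)=\bigcap_{\sigma\in G}\sigma V(\mathbf f)$. ∎

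From now on, $U$ is a stable system and $V=V(U)$. For a type $\lambda$, put $U_\lambda=\{u\circ\iota_\lambda:u\in U\}$. This is a stable system for $\mathcal S_\lambda$, with zero set $V_\lambda=\iota_\lambda^{-1}(V)$.

### 2.3 Points with more than $d$ distinct coordinates

The *Artin monomials* in $x_1,\dots,x_m$ are the $m!$ monomials $x^a$ with $0\le a_j\le m-j$. Over any commutative ring, they form a basis of the polynomial ring as a module over the symmetric polynomials [1, Chapter IV, §6]. This basis is homogeneous. So in a polynomial of degree at most $t$, the coefficient of $x^a$ has degree at most $t-|a|$.

In characteristic zero, the next lemma can be deduced from Garsia and Procesi's description of the graded ring of an orbit [8]. We give a direct proof, valid over any field.

**Lemma 2.4.** *Let $\xi\in\overline{\mathbf K}{}^m$ have exactly $k$ distinct coordinates. Let $g$ be a $\overline{\mathbf K}$-linear combination of Artin monomials with $\deg g<k$. If $g$ vanishes on the orbit $\mathcal S_m\xi$, then $g=0$.*

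*Proof.* We use induction on $m$. Symmetric polynomials are constant on the orbit, so the Artin monomials span the functions on it. If $k=m$, the orbit has $m!$ points. The Artin monomials are then independent on it, and $g=0$. This includes the case $m=1$.

Suppose that $k<m$. Let $\alpha_1,\dots,\alpha_k$ be the distinct coordinates, numbered so that $\alpha_1$ occurs at least twice. Write
$$g=\sum_{j=0}^{k-1}(x_1-\alpha_1)\cdots(x_1-\alpha_j)\,g_j(x_2,\dots,x_m).$$
Each $g_j$ is a linear combination of the coefficients of the powers $x_1^h$ in $g$ with $h\ge j$. It is therefore a combination of Artin monomials in $x_2,\dots,x_m$, of degree less than $k-j$.

Assume that $g_0=\dots=g_{j-1}=0$, and set $x_1=\alpha_{j+1}$. We find that $g_j$ vanishes on the $\mathcal S_{m-1}$-orbit of the point obtained from $\xi$ by deleting one copy of $\alpha_{j+1}$. That point has $k$ distinct coordinates if $j=0$, and at least $k-1\ge k-j$ if $j\ge1$. By the induction hypothesis, $g_j=0$. Hence all $g_j$ vanish. ∎

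Call block $i$ *large* if $n_i>d$. For such a block, write each $u\in U$ as $\sum_a c_a\mathbf x_i^a$, where $\mathbf x_i^a$ runs over the Artin monomials of the block and $c_a\in R_{d-|a|}$ is symmetric in $\mathbf x_i$. Let $U^{(i)}$ be the span of all these $c_a$, and let $V^{(i)}\subset V$ be its zero set.

The space $U^{(i)}$ is a stable system. Indeed, $\mathcal S_{n_i}$ fixes its elements, and the other factors of $G$ commute with the expansion. Computing it amounts to a change of basis in $R_d$, so it takes $B^{O(1)}$ operations.

For degree reasons, the elements of $U^{(i)}$ depend on $\mathbf x_i$ only through its first $d$ elementary symmetric polynomials. Let $\mathsf{Shrink}(U,i)$ be the system obtained from $U^{(i)}$ by setting the last $n_i-d$ variables of the block to zero. It is a stable system in which block $i$ has size $d$. Its elements have the same expressions in the elementary symmetric polynomials as before, so, up to the order of the coordinates,
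$$\mathbf e(V^{(i)})=\mathbf e\big(V(\mathsf{Shrink}(U,i))\big)\times\overline{\mathbf K}{}^{\,n_i-d}.\tag{3}$$
On the right, $\mathbf e$ refers to the smaller blocks. In particular, $V^{(i)}$ has no isolated point.

**Proposition 2.5.** *We have*
$$V=\bigcup_{i\ \mathrm{large}}V^{(i)}\ \cup\ \bigcup_{\lambda\ \mathrm{admissible}}\ \bigcup_{\sigma\in G}\sigma\,\iota_\lambda(V_\lambda),\tag{4}$$
*and every isolated point of $V$ has admissible type.*

*Proof.* The right-hand side is contained in $V$, and it contains all points of $V$ of admissible type. Any other $\xi\in V$ has more than $d$ distinct coordinates in some block $i$, which must be large.

Take $u=\sum_ac_a\mathbf x_i^a$ in $U$. For $\sigma\in\mathcal S_{n_i}$ we have $u(\sigma\xi)=0$ and $c_a(\sigma\xi)=c_a(\xi)$. So the polynomial $\sum_ac_a(\xi)\mathbf x_i^a$, of degree at most $d$, vanishes on the orbit of the $i$-th block of $\xi$. By Lemma 2.4, all $c_a(\xi)$ are zero. Thus $\xi\in V^{(i)}$, and $\xi$ is not isolated. ∎

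### 2.4 Operations on parametrizations

We recall two standard deterministic procedures.

**(P1) Joint eigenvalues.** Let $X_1,\dots,X_n$ be commuting $m\times m$ matrices over $\mathbf K$. Their joint eigenvalues are the zeros of the ideal of polynomial relations among them, and there are at most $m$ of these. They can be parametrized in $(mn)^{O(1)}$ operations (cf. [18]).

To do so, compute a basis of the algebra $\mathbf K[X_1,\dots,X_n]$. Divide by the ideal generated by the $p_j(X_j)$, where $p_j$ is the squarefree part of the minimal polynomial of $X_j$. The quotient is reduced, as $\mathbf K$ is perfect. Among any $nm^2$ values of $c$, there is one for which $\sum_jc^{j-1}X_j$ separates the points, and hence generates the quotient. Applied to multiplication matrices and their direct sums, the same procedure computes images and unions of parametrized sets.

**(P2) Dynamic evaluation** [4]. Suppose that a property of a point in $\overline{\mathbf K}{}^n$ is decided by $N$ arithmetic operations and zero tests, with constants in $\mathbf K$. From a parametrization of $m$ points, we can extract those with the property in $(Nmn)^{O(1)}$ operations. We run the test modulo $q$. When a non-zero zero-divisor appears, we split $q$ by a gcd and restart on each factor. This happens at most $m-1$ times.

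## 3 Algorithms for solving stable systems

Both algorithms rely on the following proposition, which is proved in Section 4.

**Proposition 3.1.** *Suppose that all blocks have size at most $d$, and let $U$ be a stable system. There exist deterministic algorithms, each using $B^{O(1)}$ operations, as follows.*

- *$\mathsf{Isolated\_Orbits}(U)$ returns a zero-dimensional parametrization of the isolated points of $\mathbf e(V(U))$.*
- *$\mathsf{Member}(U,\varepsilon)$ decides whether $\varepsilon\in\overline{\mathbf K}{}^n$ lies in $\mathbf e(V(U))$, by arithmetic operations and zero tests in $\mathbf K(\varepsilon)$.*

By Lemma 2.1, these algorithms apply to $U_\lambda$ for every admissible $\lambda$.

### 3.1 The $\mathsf{Symmetric\_Solve}$ algorithm

A point that is isolated in $V_\lambda$ need not be isolated in $V$, so we have to compare different types. Let $\lambda,\mu$ be admissible and let $\xi$ have type $\lambda$. Put
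$$\kappa(\mu,\lambda)=\big|\psi_\mu^{-1}(\mathbf e(\xi))\big| .$$
This is the number of $\mathcal S_\mu$-orbits of points $\zeta$ with $\iota_\mu(\zeta)\in G\xi$. It does not change when the values in each block of $\xi$ are renamed, so it depends only on $\mu$ and $\lambda$. To compute it, take $\xi$ with entries in $\{1,\dots,d\}$. Then run through the at most $B_\mu$ orbits of tuples $\zeta$ with entries in this set.

> **Algorithm 1.** $\mathsf{Symmetric\_Solve}(\mathbf f)$
>
> **Input:** polynomials $\mathbf f$ of degree at most $d$ with $V=V(\mathbf f)$ invariant.
> **Output:** a symmetric representation of the isolated points of $V$.
>
> 1. $U=\mathsf{Stabilize}(\mathbf f)$.
> 2. For each admissible $\lambda$, let $Z_\lambda$ be the set described by $\mathsf{Isolated\_Orbits}(U_\lambda)$.
> 3. For each admissible $\lambda$, use (P2) to extract the set $Z'_\lambda$ of all $\varepsilon=\mathbf e_\lambda(\zeta)$ in $Z_\lambda$ such that
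>    - (a) $\iota_\lambda(\zeta)$ has type $\lambda$;
>    - (b) $\mathsf{Member}((U^{(i)})_\lambda,\varepsilon)$ is false for every large block $i$;
>    - (c) for every admissible $\mu$, exactly $\kappa(\mu,\lambda)$ points $\theta\in Z_\mu$ satisfy $\psi_\mu(\theta)=\psi_\lambda(\varepsilon)$.
> 4. Return the non-empty sets $Z'_\lambda$ with their types.

Test (a) was described in Section 2.1. For (c), let $(q_\mu,\mathbf v_\mu)$ parametrize $Z_\mu$. The number of points $\theta$ is the degree of the gcd, in $\mathbf K(\varepsilon)[y]$, of $q_\mu$ and the entries of $\psi_\mu(\mathbf v_\mu)-\psi_\lambda(\varepsilon)$.

**Proposition 3.2.** *Algorithm $\mathsf{Symmetric\_Solve}$ is correct.*

*Proof.* A point is isolated in a finite union of closed sets exactly when it is isolated in each of them that contains it. We apply this to (4). A point $\xi\in V$ is isolated if and only if both of the following hold:

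- $\xi$ lies in no $V^{(i)}$;
- for each admissible $\mu$, every $\zeta'$ with $\iota_\mu(\zeta')\in G\xi$ is an isolated point of $V_\mu$.

The second condition says that the whole fiber $\psi_\mu^{-1}(\mathbf e(\xi))$ lies in $Z_\mu$. So for $\xi=\iota_\lambda(\zeta)$ of type $\lambda$, the two conditions are (b) and (c). Thus every point in the output stands for an isolated orbit of the stated type.

Conversely, an isolated orbit has an admissible type $\lambda$, by Proposition 2.5. It contains a point $\iota_\lambda(\zeta)$, and $\zeta$ is isolated in $V_\lambda$. Hence $\mathbf e_\lambda(\zeta)$ belongs to $Z_\lambda$, and it passes all three tests. ∎

**Example 3.3.** For the system (1), the admissible types are $(3^1)$ and $(1^1\,2^1)$. We have $U_{(3^1)}=0$, so $Z_{(3^1)}$ is empty. The system $U_{(1^12^1)}$ is spanned by $(z_1-z_2)(z_1+z_2-1)$ and $(z_1-z_2)(z_1+2z_2-1)$. Its only isolated zero is $(1,0)$, which is the output.

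For the system $x_1x_2=x_1x_3=x_2x_3=0$, the origin gives a point of $Z_{(3^1)}$. Test (c) removes it, because $V_{(1^12^1)}$ is the line $z_2=0$.

### 3.2 The $\mathsf{Sample\_Components}$ algorithm

When all blocks have size at most $d$, a hyperplane in the coordinates $\mathbf e$ is given by an invariant equation of degree at most $d$. We can therefore take hyperplane sections without leaving the class of stable systems.

**Lemma 3.4.** *Suppose that all blocks have size at most $d$. Put $Y=\mathbf e(V)$ and $\delta=(n+1)B$. Let $H_1,\dots,H_n$ be polynomials of degree at most one, with coefficients drawn uniformly and independently from a finite set $\Sigma\subset\mathbf K$. For $0\le k\le n$, let $Z_k$ be the set of isolated points of $Y_k=Y\cap V(H_1,\dots,H_k)$.*

*With probability at least $1-3n\delta^2/|\Sigma|$, every irreducible component $C$ of $Y$ meets $Z_{\dim C}$, and $Z_k$ is empty for all $k>\dim Y$.*

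*Proof.* We first show that $\deg Y\le\delta$. Let $Y'$ be the union of the $k$-dimensional components of $Y$. Then $k$ generic hyperplanes over $\overline{\mathbf K}$ cut $Y'$ in $\deg Y'$ points, none of which lies on a component of another dimension. These points are isolated in the section of $Y$. This section is the image of an invariant set defined in degree at most $d$, so $\deg Y'\le B$ by Lemma 2.2. Summing over $k$ gives the claim. By Bézout's inequality, $\deg Y_k\le\delta$ for all $k$.

Given $Y_{k-1}$, call $H_k$ *good* if the following hold for all distinct irreducible components $C,C'$ of $Y_{k-1}$:

1. $H_k$ does not vanish identically on $C$;
2. $H_k$ does not vanish identically on any component of $C\cap C'$;
3. the linear part of $H_k$ does not vanish identically on any component of the part at infinity of the projective closure $\overline C$.

At most $\delta+\delta^2+\delta\le3\delta^2$ irreducible sets occur here. Pick a point on each. Vanishing at that point is a non-trivial linear condition on the coefficients of $H_k$. So $H_k$ is good with probability at least $1-3\delta^2/|\Sigma|$.

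Suppose that $H_k$ is good, and let $m=\dim C$. If $m=0$, then $C\cap V(H_k)$ is empty. If $m\ge1$, the hyperplane section of $\overline C$ is non-empty and of pure dimension $m-1$. By condition 3, none of its components lies at infinity. By condition 2, none of them lies in the closure of another component $C'$. Hence $C\cap V(H_k)$ is a non-empty union of $(m-1)$-dimensional components of $Y_k$. The lemma follows by induction on $k$. ∎

We return to blocks of arbitrary size. The system $\mathsf{Shrink}(U,i)$ is the span of the images of $U$ under linear maps that act on block $i$ only. These operations therefore commute for different $i$.

For a set $T$ of large blocks, let $U_T$ be the result of shrinking all blocks in $T$, and put $m_T=\sum_{i\in T}(n_i-d)$. For a type $\lambda$ that is admissible for the block sizes of $U_T$, put $Y_{T,\lambda}=\mathbf e_\lambda(V((U_T)_\lambda))$. Repeated use of (3) and (4) gives
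$$\mathbf e(V)=\bigcup_{T,\lambda}\ \psi_\lambda(Y_{T,\lambda})\times\overline{\mathbf K}{}^{\,m_T},\tag{5}$$
where the last factor carries the coordinates lost in shrinking.

> **Algorithm 2.** $\mathsf{Sample\_Components}(\mathbf f)$
>
> **Input:** as in Algorithm 1.
> **Output:** $\dim V$ and a finite subset of $\mathbf e(V)$ meeting all its irreducible components.
>
> 1. $U=\mathsf{Stabilize}(\mathbf f)$. Fix $\Sigma\subset\mathbf K$ with $12B^{13}$ elements.
> 2. For each pair $(T,\lambda)$ in (5), where $\lambda$ has $\ell$ parts:
>    - (a) draw $H_1,\dots,H_\ell$ in $\ell$ variables, as in Lemma 3.4;
>    - (b) for $0\le k\le\ell$, compute $Z_{T,\lambda,k}$ by applying $\mathsf{Isolated\_Orbits}$ to the span of $(U_T)_\lambda$ and $H_1(\mathbf e_\lambda),\dots,H_k(\mathbf e_\lambda)$.
> 3. Return the largest $k+m_T$ with $Z_{T,\lambda,k}\neq\emptyset$ (or $-1$ if there is none), and the union of all sets $\psi_\lambda(Z_{T,\lambda,k})\times\{0\}$.

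**Proposition 3.5.** *Algorithm $\mathsf{Sample\_Components}$ is correct with probability at least $3/4$. The points it returns always lie in $\mathbf e(V)$.*

*Proof.* The second claim follows from (5). By (2) and Lemma 2.1, there are at most $2^rB\le B^2$ pairs $(T,\lambda)$, and $B_\lambda\le B^4$ for each. For a given pair, the conclusion of Lemma 3.4 thus fails with probability at most
$$3n(n+1)^2B^8/|\Sigma|\le3B^{11}/|\Sigma| .$$
So it holds for all pairs with probability at least $3/4$.

The maps $\psi_\lambda$ are finite. By (5), each irreducible component of $\mathbf e(V)$ therefore equals $\psi_\lambda(C)\times\overline{\mathbf K}{}^{\,m_T}$ for a component $C$ of some $Y_{T,\lambda}$. Moreover, $\dim V$ is the maximum of $\dim Y_{T,\lambda}+m_T$ over the non-empty $Y_{T,\lambda}$. Both parts of the output are then correct, by Lemma 3.4. ∎

## 4 Cost of the algorithms

In this section we prove Proposition 3.1 and deduce Theorem 1.1. In Sections 4.1 and 4.2, all blocks have size at most $d$. Hence $w_j=\deg e_j\le d$ for all $j$, and $2^n\le B$. We set $e_0=1$ and
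$$D=(n+1)d .$$

### 4.1 Macaulay matrices modulo permutations

Let $I$ be the ideal generated by $U$. Let $I_t$ be the span of the products $hu$ with $h\in R_{t-d}$ and $u\in U$. This space may be much smaller than $I\cap R_t$.

Let $N$ be the span of all $\sigma h-h$ with $\sigma\in G$ and $h\in R$, and define $N_t$ in the same way with $h\in R_t$. Put
$$M=R/(I+N),\qquad M_t=R_t/(I_t+N_t).$$
Dividing by $N$ takes the place of averaging over $G$, which is not available in small characteristic.

Multiplication by an invariant preserves $N$. Hence $M$ is a finitely generated $\mathbf K[\mathbf e]$-module, and multiplication by $e_j$ defines linear maps
$$T_j:M_D\to M_{D+d}\qquad(0\le j\le n).$$
We keep the same notation after extending the ground field.

**Lemma 4.1.** *The spaces $M_D$ and $M_{D+d}$ have dimension at most $4B^3$. Bases for them, and the matrices of $T_0,\dots,T_n$, can be computed in $B^{O(1)}$ operations.*

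*Proof.* Let $t$ be $D$ or $D+d$. The space $R_t/N_t$ has one basis vector for each orbit of monomials. We represent an orbit by its *sorted* monomial, whose exponents are non-increasing in each block.

Write an exponent vector as $a=d\,a'+a''$ with $a''\in\{0,\dots,d-1\}^n$. Up to the action of $G$, there are $\mathfrak b$ choices for $a''$. Since $|a'|\le n+2$, there are at most $\binom{2n+2}{n}\le4^{n+1}\le4B^2$ choices for $a'$. This proves the bound. The sorted monomials can be listed degree by degree, by multiplying by a variable and sorting.

Modulo $N_t$ we have $(\sigma x^a)u\equiv x^a(\sigma^{-1}u)$. As $U$ is stable, the image of $I_t$ in $R_t/N_t$ is thus spanned by the products $x^au$, where $x^a\in R_{t-d}$ is sorted and $u$ runs over a basis of $U$. Each such product has at most $B$ terms, and so does each product $e_jx^a$. We find its class by sorting the exponents of every term. The rest is Gaussian elimination. ∎

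For $\varepsilon\in\overline{\mathbf K}{}^n$, working over a field that contains its coordinates, let
$$M(\varepsilon)=R/\big(I+N+\langle e_1-\varepsilon_1,\dots,e_n-\varepsilon_n\rangle\big).$$
This is the fiber of $M$ at $\varepsilon$.

**Lemma 4.2.**

*(i) $M(\varepsilon)\ne0$ if and only if $\varepsilon\in\mathbf e(V)$.*

*(ii) The natural map $M_D\to M(\varepsilon)$ is onto. Its kernel is spanned by the classes of $(e_j-\varepsilon_j)x^a$, for $1\le j\le n$ and $x^a\in R_{D-w_j}$ sorted.*

*Proof.* (i) If $\varepsilon\notin\mathbf e(V)$, then $M(\varepsilon)=0$ by the Nullstellensatz. Otherwise, sum the values of a polynomial over the *distinct* points of the orbit $\mathbf e^{-1}(\varepsilon)$. This linear form factors through $M(\varepsilon)$. It is non-zero, since some polynomial is $1$ at one of these points and $0$ at the others.

(ii) Let $A=R/\langle\mathbf e-\varepsilon\rangle$. The products $x^a$ of one Artin monomial from each block form a basis of $R$ over $\mathbf K[\mathbf e]$, and hence a basis of $A$. Their degrees are at most $\sum_i\binom{n_i}2\le nd=D-d$. So $R_{D-d}\to A$ is onto. It follows that $I$ and $I_D$ have the same image in $A$, and so do $N$ and $N_D$.

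Now write $h\in R_D$ as $\sum_ac_a(\mathbf e)x^a$ in this basis, with $c_a(\mathbf e)\in R_{D-|a|}$. If $h$ is zero in $A$, then all $c_a(\varepsilon)$ vanish. Expanding $c_a$ in powers of the $e_j-\varepsilon_j$ does not raise its degree for the weights $w_j$. Hence the kernel of $R_D\to A$ is $\sum_j(e_j-\varepsilon_j)R_{D-w_j}$. Since $e_j-\varepsilon_j$ is invariant, sorted monomials suffice modulo $N_D$. ∎

The lemma reduces $\mathsf{Member}(U,\varepsilon)$ to computing the rank of a matrix of size $B^{O(1)}$, whose entries are affine functions of $\varepsilon$. This proves the second half of Proposition 3.1.

### 4.2 The $\mathsf{Isolated\_Orbits}$ procedure

The maps $T_j$ are in general rectangular, and $T_0$ need be neither injective nor surjective. We need to know that the isolated points are nevertheless visible in degree $D$. The next statement involves no group.

**Proposition 4.3.** *Work over $\overline{\mathbf K}$. Let $U\subset R_d$ be any subspace, and let $\xi$ be an isolated point of $V(U)$. Write $R/I=A_\xi\times A'$, where $A_\xi$ is the local ring at $\xi$. Then there is a subspace $F_\xi\subset R_D$ such that*

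*(i) $hF_\xi\subset F_\xi+I_{D+d}$ for all $h\in R_d$;*

*(ii) the image of $F_\xi$ in $R/I$ is $A_\xi\times\{0\}$.*

The proof is in Appendix A. It uses the Koszul complex, as in Lazard's treatment of systems with finitely many projective zeros [14] and in the work of Chardin and Philippon on isolated components [2].

Call a subspace $F\subset M_D$ *closed* if $T_jF\subset T_0F$ for all $j$. A sum of closed subspaces is closed, so there is a largest one, which we denote by $E$. It is the limit of the decreasing sequence
$$E_0=M_D,\qquad E_{k+1}=\{v\in E_k:\ T_jv\in T_0E_k\text{ for all }j\}.$$
Indeed, every closed subspace lies in every $E_k$, and the sequence reaches a closed subspace after at most $\dim M_D$ steps. For two maps, this is one of Wong's sequences [22]. The description shows that $E$ can be computed in $B^{O(1)}$ operations, and that its formation commutes with field extensions.

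**Proposition 4.4.** *A point $\varepsilon\in\overline{\mathbf K}{}^n$ is an isolated point of $\mathbf e(V)$ if and only if $M(\varepsilon)\ne0$ and the natural map $\pi_\varepsilon:E\to M(\varepsilon)$ is onto.*

*Proof.* We work over $\overline{\mathbf K}$. Suppose that $\varepsilon$ is isolated in $\mathbf e(V)$. Then $M(\varepsilon)\neq0$ by Lemma 4.2(i), and each point $\xi$ of the orbit $O=\mathbf e^{-1}(\varepsilon)$ is isolated in $V$.

By Proposition 4.3(i), the image of $F_\xi$ in $M_D$ is closed, so it lies in $E$. By Proposition 4.3(ii), the sum of the $F_\xi$ maps onto the direct factor $\prod_{\xi\in O}A_\xi$ of $R/I$. The ring $R/(I+\langle\mathbf e-\varepsilon\rangle)$ is supported on $O$, so this factor maps onto it, and hence onto $M(\varepsilon)$. Thus $\pi_\varepsilon$ is onto.

Conversely, let $\widetilde E$ be the image of $E$ in $M$. Since $E$ is closed, $\widetilde E$ is a $\overline{\mathbf K}[\mathbf e]$-submodule of $M$. It has finite dimension, hence finite support. By Lemma 4.2(i) and Nakayama's lemma, the support of $M$ is $\mathbf e(V)$.

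If $\pi_\varepsilon$ is onto, Nakayama's lemma also shows that $M/\widetilde E$ vanishes in a neighborhood of $\varepsilon$. So $\mathbf e(V)$ is finite in that neighborhood. If moreover $M(\varepsilon)\neq0$, then $\varepsilon$ lies in $\mathbf e(V)$ and is isolated there. ∎

*Proof of Proposition 3.1.* It remains to describe $\mathsf{Isolated\_Orbits}$.

1. Compute $T_0,\dots,T_n$ and $E$. Choose linear maps $X_1,\dots,X_n:E\to E$ with $T_0X_j=T_j$ on $E$. They exist because $E$ is closed.
2. Compute the smallest subspace $E'\subset E$ that is stable under all $X_j$ and contains the images of all commutators $X_iX_j-X_jX_i$.
3. The $X_j$ induce commuting endomorphisms of $E/E'$. Parametrize their joint eigenvalues by (P1).
4. By (P2), keep the joint eigenvalues that satisfy the condition of Proposition 4.4.

By Lemma 4.2(ii), the test in Step 4 consists of two rank computations of size $B^{O(1)}$. So every step takes $B^{O(1)}$ operations. By Proposition 4.4, all points returned are isolated points of $\mathbf e(V)$.

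Conversely, let $\varepsilon$ be an isolated point of $\mathbf e(V)$. Mapping the identity $T_0X_jv=T_jv$ to $M(\varepsilon)$ gives $\pi_\varepsilon X_j=\varepsilon_j\pi_\varepsilon$. Hence $\ker\pi_\varepsilon$ is stable under the $X_j$ and contains the images of the commutators. So $\pi_\varepsilon$ factors through $E/E'$, and it is non-zero by Proposition 4.4.

Any relation $g(X_1,\dots,X_n)=0$ on $E/E'$ now gives $g(\varepsilon)\pi_\varepsilon=0$, and thus $g(\varepsilon)=0$. Therefore $\varepsilon$ is found in Step 3 and kept in Step 4. ∎

### 4.3 Finishing the proof of Theorem 1.1

Correctness is given by Propositions 3.2 and 3.5, and the bound on the number of orbits by Lemma 2.2. For the cost, $\mathsf{Stabilize}$ takes $sB^{O(1)}$ operations, and no later step depends on $s$. The admissible types are listed by running through the $\mathfrak b$ sorted tuples in $\{1,\dots,d\}^n$.

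Algorithm 1 calls $\mathsf{Isolated\_Orbits}$ at most $B$ times, and Algorithm 2 at most $(n+1)B^2$ times. Each call has parameter $B_\lambda\le B^4$. It therefore costs $B^{O(1)}$ operations and, by Lemma 2.2, returns at most $B^4$ points.

For one point, the tests in Step 3 of Algorithm 1 need at most $r$ calls to $\mathsf{Member}$, and $B^{O(1)}$ products and gcds of polynomials of degree $B^{O(1)}$. By (P2), the whole step costs $B^{O(1)}$ operations. By (P1), so does the union in Step 3 of Algorithm 2. The manipulation of exponents and partitions also takes $B^{O(1)}$ steps. ∎

## 5 Integer inputs and critical points

Theorem 1.1 counts field operations. Since it holds in positive characteristic, reduction modulo a prime gives a statement in the bit model.

**Corollary 5.1.** *Given densely encoded integer polynomials whose complex zero set is $\mathcal S_n$-invariant, one can decide whether this set is empty in randomized polynomial time, with bounded error.*

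*Proof.* Let $h$ bound the bit size of the coefficients, and let $t=\max(d,3)^n$. We use the effective Nullstellensatz [12]. Over any field, polynomials of degree at most $d$ have no common zero in the algebraic closure exactly when $1$ is a combination of them with multipliers of degree at most $t$.

Apply this to the family of all $\sigma f_i$. The condition becomes the equality of the ranks of two integer matrices with $m\le(t+d+1)^n$ rows, which we never construct. Each rank is witnessed by a non-zero minor with $O(m(h+\log m))$ bits. So for all but $O(m(h+\log m))$ primes $p$, the family has a zero over $\overline{\mathbb F}_p$ if and only if it has one over $\mathbb C$.

A random prime with $O(\log m+\log h+\log B)$ bits avoids the exceptions with high probability, and exceeds $B^c$. This bit length is polynomial in the input size. Now run Algorithm 2 modulo $p$. It decides emptiness for the zero set of $\mathsf{Stabilize}(\mathbf f\bmod p)$, which is the span of the reduced family. ∎

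The theorem also covers the problem of [5], once Lagrange multipliers are added as blocks of size one.

**Corollary 5.2.** *Let $\mathbf K$ be perfect with enough elements, and let $f_1,\dots,f_s,\phi$ be $\mathcal S_n$-invariant polynomials of degree at most $d$. Let $W$ be the set of zeros of $f_1,\dots,f_s$ at which $\mathrm{Jac}(\mathbf f,\phi)$ has rank at most $s$. If $W$ is finite, a symmetric representation of it can be computed deterministically with a number of operations polynomial in $(d+1)^s\binom{n+d}{d}$.*

*Proof.* Put $f_{s+1}=\phi$. For each non-empty $J\subset\{1,\dots,s+1\}$, with least element $k$, consider the system
$$f_1=\dots=f_s=0,\qquad \nabla f_k+\sum_{j\in J\setminus\{k\}}t_j\nabla f_j=0 .$$
It has degree at most $d$, and its zero set is invariant under permutations of the $x_i$. With each $t_j$ as a block of size one, $B\le(d+1)^s\binom{n+d}d$. Its solutions project into $W$.

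Given $\xi\in W$, choose $J$ minimal such that the gradients indexed by $J$ are linearly dependent at $\xi$. Then exactly one solution lies above $\xi$, and it is isolated because $W$ is finite. So $W$ is the union, over all $J$, of the projections of the isolated solutions. We conclude by Theorem 1.1(i) and (P1). ∎

## 6 Conclusion and topics for future research

We have shown that $\mathcal S_n$-invariance of the solution set is enough to solve a dense system with a polynomial number of field operations. No Jacobian structure, regularity or restriction on the characteristic is needed.

The exponent in our bound is large, and we have not implemented the algorithms. We do not claim to improve the explicit exponents of [5] for critical points. It would be interesting to reach the efficiency of homotopy methods for arbitrary stable systems. Over $\mathbb Q$, we have bounded the bit cost only for the emptiness test, and not for the parametrizations.

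The proof of Lemma 2.2 applies to any permutation group $G$, with the number of orbits of $G$ on $\{1,\dots,d\}^n$ in place of $\mathfrak b$. Proposition 4.3 does not depend on the group at all. A natural next step is to find a substitute for Proposition 2.5 for other actions, beginning with $\mathcal S_n$ permuting $n$ points of the plane.

## A Proof of Proposition 4.3

Let $S=\overline{\mathbf K}[x_0,\dots,x_n]$. Homogenization in degree $t$ identifies $R_t$ with the space $S_t$ of forms of degree $t$. Under this identification, $U$ becomes a subspace of $S_d$ and $I_t$ becomes $S_{t-d}U$. The inclusion $R_D\subset R_{D+d}$ becomes multiplication by $x_0^d$.

Let $X\subset\mathbb P^n$ be the subscheme defined by $U$. Its part in the chart $x_0\neq0$ is $\operatorname{Spec}R/I$. Let $\mathcal K$ be the Koszul complex of $U$ on $\mathbb P^n$, with
$$\mathcal K^{-i}=\textstyle\bigwedge^iU\otimes\mathcal O(-id)\qquad(i\ge0).$$
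It is exact outside $X$, and its cohomology sheaf in degree $0$ is $\mathcal O_X$.

**Lemma A.1.** *For $t\ge D$, the natural map $S_t\to\mathbb H^0(\mathbb P^n,\mathcal K(t))$ induces an isomorphism $R_t/I_t\simeq\mathbb H^0(\mathbb P^n,\mathcal K(t))$.*

*Proof.* Consider the hypercohomology spectral sequence
$$E_1^{-i,j}=H^j(\mathbb P^n,\mathcal K^{-i}(t))\ \Longrightarrow\ \mathbb H^{j-i}(\mathbb P^n,\mathcal K(t)).$$
The terms with $j>n$ vanish. The terms with $j>0$ and $i\le n+1$ vanish too, because $t-id\ge0$. In particular, all terms with $j>0$ and total degree $0$ or $-1$ are zero.

So only the position $(0,0)$ contributes to $\mathbb H^0$, and no differential enters or leaves it after the first page. Therefore $\mathbb H^0=E_2^{0,0}$, which is the cokernel of $U\otimes S_{t-d}\to S_t$. ∎

Since $\xi$ is isolated, $X\setminus\{\xi\}$ is closed in $\mathbb P^n$. The open sets
$$\Omega_1=\mathbb P^n\setminus(X\setminus\{\xi\}),\qquad\Omega_2=\mathbb P^n\setminus\{\xi\}$$
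cover $\mathbb P^n$, and $\mathcal K$ is exact on their intersection. By the Mayer–Vietoris sequence and Lemma A.1, restriction gives
$$R_t/I_t\ \simeq\ \mathbb H^0(\Omega_1,\mathcal K(t))\oplus\mathbb H^0(\Omega_2,\mathcal K(t))\qquad(t\ge D).$$

On $\Omega_1$, the cohomology sheaves of $\mathcal K(t)$ are supported at $\xi$, so they have no higher cohomology. Hence
$$\mathbb H^0(\Omega_1,\mathcal K(t))=H^0(\Omega_1,\mathcal O_X(t))=x_0^tA_\xi .$$
Let $\Phi_t\subset R_t/I_t$ be the kernel of the restriction to $\Omega_2$. By the last two displays, the natural map $\Phi_t\to A_\xi$ is an isomorphism. The morphism $\mathcal K\to\mathcal O_X$ shows that the elements of $\Phi_t$ restrict to the zero section on the scheme $X\cap\Omega_2$. They therefore map to zero in $A'$.

Multiplication by a form of degree $d$ is a morphism of complexes $\mathcal K(D)\to\mathcal K(D+d)$, and it commutes with restriction. So it sends $\Phi_D$ into $\Phi_{D+d}$. For the form $x_0^d$, this map corresponds to the identity of $A_\xi$, so it is bijective. Thus
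$$h\,\Phi_D\subset\Phi_{D+d}=x_0^d\,\Phi_D\qquad\text{for all }h\in S_d .$$
The preimage $F_\xi$ of $\Phi_D$ in $R_D$ then satisfies (i) and (ii). ∎

## References

[1] N. Bourbaki. *Algebra II, Chapters 4–7*. Springer, 1990.

[2] M. Chardin and P. Philippon. Régularité et interpolation. *J. Algebraic Geom.* 8, 1999.

[3] A. Colin. Solving a system of algebraic equations with symmetries. *J. Pure Appl. Algebra* 117/118, 1997.

[4] J. Della Dora, C. Dicrescenzo and D. Duval. About a new method for computing in algebraic number fields. *EUROCAL 1985*.

[5] J.-C. Faugère, G. Labahn, M. Safey El Din, É. Schost and T. X. Vu. Computing critical points for invariant algebraic systems. arXiv:2009.00847, 2020.

[6] J.-C. Faugère and S. Rahmany. Solving systems of polynomial equations with symmetries using SAGBI-Gröbner bases. *ISSAC 2009*.

[7] J.-C. Faugère and J. Svartz. Solving polynomial systems globally invariant under an action of the symmetric group and application to the equilibria of $N$ vortices in the plane. *ISSAC 2012*.

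[8] A. M. Garsia and C. Procesi. On certain graded $S_n$-modules and the $q$-Kostka polynomials. *Adv. Math.* 94, 1992.

[9] M. Giusti and J. Heintz. La détermination des points isolés et de la dimension d'une variété algébrique peut se faire en temps polynomial. In *Computational Algebraic Geometry and Commutative Algebra*, Cambridge University Press, 1993.

[10] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

[11] J. Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. *STOC 1980*.

[12] J. Kollár. Sharp effective Nullstellensatz. *J. Amer. Math. Soc.* 1, 1988.

[13] G. Labahn, C. Riener, M. Safey El Din, É. Schost and T. X. Vu. Faster real root decision algorithm for symmetric polynomials. *ISSAC 2023*. arXiv:2306.03855.

[14] D. Lazard. Résolution des systèmes d'équations algébriques. *Theoret. Comput. Sci.* 15, 1981.

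[15] G. Lecerf. Computing the equidimensional decomposition of an algebraic closed set by means of lifting fibers. *J. Complexity* 19, 2003.

[16] P. Moustrou, C. Riener and H. Verdure. Symmetric ideals, Specht polynomials and solutions to symmetric systems of equations. arXiv:1912.05266, 2019.

[17] C. Riener and M. Safey El Din. Real root finding for equivariant semi-algebraic systems. *ISSAC 2018*. arXiv:1806.08121.

[18] F. Rouillier. Solving zero-dimensional systems through the rational univariate representation. *Appl. Algebra Engrg. Comm. Comput.* 9, 1999.

[19] V. Timofte. On the positivity of symmetric polynomial functions. Part I: General results. *J. Math. Anal. Appl.* 284, 2003.

[20] T. X. Vu. Computing critical points for algebraic systems defined by hyperoctahedral invariant polynomials. *ISSAC 2022*. arXiv:2203.16094.

[21] T. X. Vu. A symbolic homotopy algorithm for solving composable polynomial systems. *ISSAC 2026*. arXiv:2605.22514.

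[22] K.-T. Wong. The eigenvalue problem $\lambda Tx+Sx$. *J. Differential Equations* 16, 1974.
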